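\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\indc}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}

\begin{document}

\title{Sharp Rates of Approximation by Equally Weighted Combinations of ReLU$^k$ Ridge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well functions of $d$ variables and unit variation are approximated by $m$ ReLU$^k$ ridge functions with $\ell^1$-normalized inner parameters and outer weights $\pm(1+\tau)/m$, where $0\le\tau\le1$. The worst-case $L^2$ error has exact order $m^{-1/2-(2k+1)/(2d)}$ if $d\ge 2k+1$ and $m^{-1}(1+\tau m)^{-(2k+1-d)/(2d)}$ if $d\le 2k+1$. These orders also hold in $L^\infty$, apart from a logarithmic gap when $d=2k+1$ and $\tau\to0$. The lower bounds remain valid for arbitrary real weights of magnitude at most $(1+\tau)/m$, so the loss of exponent for equal weights in the bounds of Klusowski and Barron can be removed entirely. With any fixed $\tau>0$, one bit per outer weight achieves the best known rate for real weights, in every dimension. With $\tau=0$, the error saturates at $1/m$. The constructions combine moment-preserving rounding, an $L^p$ estimate for the Radon transform, and Whitney's theorem on finite differences.
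\end{abstract}

\section{Introduction}

A single-hidden layer network on $D=[-1,1]^d$ whose outer weights share a common scale can be written as
\begin{equation}\label{eq:model}
f_m(x)=\frac vm\sum_{i=1}^m b_i\,(a_i\cdot x-t_i)_+^k,\qquad \|a_i\|_1=1,\quad 0\le t_i\le1,\quad |b_i|\le1 .
\end{equation}
Here $k\ge1$ is an integer, with $k=1$ for the ReLU and $k=2$ for the squared ReLU. The network is \emph{equally weighted} if every $b_i$ is $\pm1$. Random sampling produces networks of this kind, and their outer layer is stored with one bit per unit.

Let $\Theta=\{(a,t):\|a\|_1=1,\ 0\le t\le1\}$ and $\phi_\theta(x)=(a\cdot x-t)_+^k$ for $\theta=(a,t)$. The natural targets for \eqref{eq:model} are the functions of variation at most one,
\[
\calF_k=\{T\mu:\|\mu\|\le1\},\qquad T\mu=\int_\Theta\phi_\theta\,d\mu(\theta),
\]
where $\|\mu\|$ is the total variation of the signed measure $\mu$. For $k=1,2$, Klusowski and Barron \cite[Theorem 1]{KB} used stratified sampling, following Makovoz \cite{Mak}, to approximate these functions uniformly. Up to a factor $\sqrt{d+\log m}$, their rate is $m^{-1/2-1/d}$ when $b_i\in[-1,1]$ and $m^{-1/2-1/(d+2)}$ when $b_i\in\{-1,1\}$.

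When the outer weights need not share a scale, the best exponent is now known to be $1/2+(2k+1)/(2d)$. Siegel and Xu \cite{SX} established this in $L^2$, and Siegel \cite{Sie} attained it in $L^\infty$. Their networks have unequal weights, which leaves three questions about the model \eqref{eq:model}.
\begin{itemize}
\item Does restricting the $b_i$ to signs really lower the rate?
\item Can equally weighted networks reach the exponent $1/2+(2k+1)/(2d)$?
\item By how much must $v$ exceed the variation of the target?
\end{itemize}

The closest earlier work concerns the approximation of zonoids in $\mathbb R^{d+1}$ by sums of $m$ segments, which corresponds to $k=1$ (see \cite{Bach}). There the order $m^{-1/2-3/(2d)}$ is optimal \cite{BLM}. Matou\v sek \cite{Mat} attained it with segments of equal length for $d\ge4$, so our upper bound for $k=1$, $d\ge4$ is in essence his. Siegel \cite{Sie} attained it for $d=2,3$ with unequal lengths, and left the equal-length case open. One-bit approximation of smooth functions by deep networks is studied in \cite{GL}.

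A small example shows why the third question matters. Take $v=1$, $e=(1,\dots,1)$, and
\[
f(x)=\Big(1-\frac1{2m}\Big)(-x(1))_+^k+\frac1{2m}(x(1))_+^k ,
\]
where $x(j)$ is the $j$-th coordinate of $x$. If every unit of $f_m$ vanishes at $e$, the error there is $1/(2m)$. Otherwise some unit vanishes at $-e$, so $f_m(-e)\le1-1/m$ and the error at $-e$ is at least $1/(2m)$.

We therefore write $v=1+\tau$ with $0\le\tau\le1$, and call $\tau$ the \emph{slack}. Put
\begin{equation}\label{eq:rate}
\beta=\frac12-\frac{2k+1}{2d},\qquad
r(m,\tau)=\begin{cases}m^{\beta-1},& d\ge2k+1,\\ m^{-1}(1+\tau m)^{\beta},& d\le 2k+1.\end{cases}
\end{equation}
We show that $r(m,\tau)$ is the exact order of the worst-case error, jointly in $m$ and $\tau$, both for $b_i\in[-1,1]$ and for $b_i\in\{-1,1\}$. The critical dimension $2k+1$ is $3$ for the ReLU and $5$ for the squared ReLU.

Section~\ref{sec:uniform} gives the upper bound in $L^\infty(D)$ and the lower bound in $L^2(D)$. They match unless $d=2k+1$ and $\tau\to0$, where they differ by a logarithm. Section~\ref{sec:critical} removes this logarithm in $L^2(D)$ by a different construction. We have not been able to remove it in $L^\infty(D)$.

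Throughout, $L^p(D)$ norms refer to the uniform probability measure. The constants $c,C>0$, and those implied by $\asymp$, depend only on $d$, $k$ and any displayed subscript. In contrast to \cite{KB}, we do not track the dependence on $d$.

\section{$L^\infty$ approximation with equal outer weights}\label{sec:uniform}

\subsection{Positive results}

\begin{theorem}\label{thm:upper}
Let $d,k,m\ge1$, $0\le\tau\le1$ and $f\in\calF_k$. There is a network \eqref{eq:model} with $v=1+\tau$ and $b_i\in\{-1,1\}$ such that
\[
\|f-f_m\|_\infty\le C\,r(m,\tau),\qquad d\ne2k+1,
\]
and
\[
\|f-f_m\|_\infty\le \frac Cm\log\frac{4m}{1+\tau m},\qquad d=2k+1 .
\]
\end{theorem}

The next statement is the corresponding improvement of \cite[Theorems 2 and 3]{KB}.

\begin{theorem}\label{thm:spectral}
Let $k\in\{1,2\}$ and $0<\tau\le1$. Let $f(x)=\int e^{i\xi\cdot x}\widehat f(\xi)\,d\xi$ be real-valued, with $v_{f,k+1}=\int\|\xi\|_1^{k+1}|\widehat f(\xi)|\,d\xi$ finite, and let $P_kf$ be its Taylor polynomial of degree $k$ at the origin. For all $d,m\ge1$ there is a network \eqref{eq:model} with $v=2(1+\tau)v_{f,k+1}/k!$ and $b_i\in\{-1,1\}$ such that
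\[
\|f-P_kf-f_m\|_\infty\le C_\tau\,v_{f,k+1}\,m^{-1/2-(2k+1)/(2d)} .
\]
If $d>2k+1$, one may also take $\tau=0$.
\end{theorem}

The proof of Theorem~\ref{thm:upper} has two stages. The first rounds the representing measure toward integer masses, from fine cells to coarse cells, and preserves low-order moments in each cell. It stops when about $1+\tau m$ cells remain. The second stage spends the slack: in each remaining cell, a bounded number of extra units of both signs imitate the fractional masses that are left.

\begin{remark}
Moment matching within cells goes back to Bourgain and Lindenstrauss \cite{BL}, and it is combined with partial coloring in \cite{Mat,Sie}. Our rounding to vertices follows Beck and Fiala \cite{BF}, and our halving step follows \cite{LSV}. Where \cite{Mat,Sie} use adaptive partitions and Haussler's packing bound, we use fixed dyadic cells and a Radon transform inequality. The second stage, which is what breaks the $1/m$ barrier, appears to be new.
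\end{remark}

We rely on three published results.
\begin{itemize}
\item[(A)] \emph{Partial coloring} \cite{LM}. Let $z_I\in\mathbb R^N$ and $c_I\ge0$ satisfy $\sum_Ie^{-c_I^2/16}\le N/16$, and let $y^0\in[-1,1]^N$. Then some $y\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|z_I\cdot(y-y^0)|\le c_I\|z_I\|_2$ for all $I$. (The version with exact signs and countably many constraints follows from that in \cite{LM} by compactness.)
\item[(B)] \emph{The Oberlin--Stein inequality} \cite{OS}. For $d\ge2$, the Radon transform is bounded from $L^{(d+1)/d}(\mathbb R^d)$ to $L^{d+1}(\mathbb S^{d-1}\times\mathbb R)$.
\item[(C)] \emph{Whitney's inequality} (see \cite{DL}). Let $G$ be continuous on a closed cube. Its uniform distance from the polynomials of total degree at most $s$ is at most $C_s\max|\Delta_z^{s+1}G(u)|$, where the maximum is over all finite differences of order $s+1$ with nodes in the cube.
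\end{itemize}

\paragraph{Charts and molecules.}
If $\|a\|_1=1$, then $|a(j)|\ge1/d$ for some $j$. The grid cube of side $d^{-2}$ in $[0,1]^{d-1}$ that contains $(|a(i)|)_{i\ne j}$ then lies in the simplex $\{z\ge0,\ \sum_i z(i)\le1\}$. Hence $\Theta$ is the union of $J=J(d)$ \emph{charts}
\[
\{(a(u'),t):u=(u',t)\in U\},\qquad U=[0,1]^d,
\]
where $a(\cdot)$ is an injective affine map into one facet of the $\ell^1$ sphere. The hyperplane of this facet misses the origin, so
\begin{equation}\label{eq:basis}
a(0),\partial_1a,\dots,\partial_{d-1}a\ \text{ is a basis of }\mathbb R^d .
\end{equation}
In Lemmas~\ref{lmm:select}--\ref{lmm:cancel} we fix a chart and identify it with $U$. Thus $\phi_u(x)=(\ell_x(u))_+^k$, where $\ell_x(u)=a(u')\cdot x-t$ is affine in $u$. All measures on $U$ are finitely supported. An \emph{integer measure} is one whose atoms have masses in $\mathbb Z$. The dyadic cubes of level $j$ have side $2^{-j}$, with boundaries assigned so that they partition $U$.

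Let $\calP$ be the space of polynomials in $u$ of total degree at most $s=\max(k,d-1)$, and let $R=\dim\calP$. Two measures have the \emph{same moments} if they agree on $\calP$. A \emph{$Q$-molecule} is a signed measure on the closed cube $\overline Q$ that annihilates $\calP$.

Let $Q$ have side $h$, and let $S_Q$ be the closed set of $x\in D$ for which $\ell_x$ has a zero in $\overline Q$. If $x\notin S_Q$, then $u\mapsto\phi_u(x)$ agrees on $\overline Q$ with a member of $\calP$. If $x\in S_Q$, then $|\ell_x|\le Ch$ on $\overline Q$. So for every $Q$-molecule $\omega$, the Lipschitz function $T\omega$ satisfies
\begin{equation}\label{eq:molecule}
|T\omega|\le C\|\omega\|h^k\indc_{S_Q},\qquad \|\nabla T\omega\|_2\le C\|\omega\|h^{k-1}\indc_{S_Q}\quad\text{a.e.}
\end{equation}
Finally, put $\gamma=\frac12-\frac1{d+1}$. Since $k\ge1$, we have $\beta<\gamma$.

\begin{lemma}\label{lmm:select}
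For each dyadic cube $Q$ of side $h$, let $\Omega_Q$ be a set of $Q$-molecules of norm at most $w_Q\le B$. Suppose that $0$ lies in the closed convex hull of $T(\Omega_Q)$ in $C(D)$. Then there are $\omega_Q\in\Omega_Q$ with
\[
\Big\|\sum_QT\omega_Q\Big\|_\infty\le C_B\,h^{-d\beta}\Big(h^d\sum_Qw_Q\Big)^\gamma .
\]
\end{lemma}

\begin{proof}
If $d=1$, then $\gamma=0$, $\beta=-k$, and each $x$ lies in at most two of the sets $S_Q$. Any choice then works, by \eqref{eq:molecule}. Assume $d\ge2$ and set $p=2d+2$.

\emph{Step 1: a square function bound.} Let $Q_1,\dots,Q_N$ be cubes of side $h$, each occurring at most $L$ times, and put $\delta=Nh^d/L$. Let $g=(g_1,\dots,g_N)$, where $g_i$ is the image under $T$ of a $Q_i$-molecule of norm at most one.

Let $Q^*$ be $Q$ lengthened by $Ch$ at both ends in the $t$ direction. If $x\in S_Q$, then the graph of $u'\mapsto a(u')\cdot x$ over the base of $Q$ lies in $Q^*$. With $F=\sum_i\indc_{Q_i^*}$, this gives
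\[
\sum_i\indc_{S_{Q_i}}(x)\le h^{1-d}\int_{[0,1]^{d-1}}F(u',a(u')\cdot x)\,du' .
\]
By \eqref{eq:basis}, the slope and intercept of this graph are an invertible linear function of $x$, and they are bounded on $D$. So (B) bounds the $L^{d+1}(D)$ norm of the last integral by $C\|F\|_{(d+1)/d}$. This is at most $CL\delta^{d/(d+1)}$, because $F\le CL$ and $\int F\le CL\delta$.

Let $|g|$ be the Euclidean norm of $g$, and $|\nabla g|$ the Frobenius norm of its Jacobian. Since $k+(1-d)/2=-d\beta$, we obtain from \eqref{eq:molecule} that
\begin{equation}\label{eq:square}
\big\||g|\big\|_p+h\big\||\nabla g|\big\|_p\le A:=C\sqrt L\,h^{-d\beta}\delta^{d/p}.
\end{equation}

\emph{Step 2: signs.} For a dyadic subcube $I$ of $D$, let $g_I\in\mathbb R^N$ be the average of $g$ over $I$. Let $\mathcal D_i$, $i\ge0$, consist of the subcubes of side $2^{1-i}h$. Put $z_I=g_I$ for $I\in\mathcal D_0$. For $I\in\mathcal D_i$ with $i\ge1$, put $z_I=g_I-g_{I'}$, where $I'$ is the parent of $I$.

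The $L^1$ Poincar\'e inequality holds for $\mathbb R^N$-valued functions with a constant independent of $N$: apply the scalar inequality to $Z\cdot g$ and average over a standard Gaussian vector $Z$. Together with Jensen's inequality and \eqref{eq:square}, it yields
\[
\sum_{I\in\mathcal D_i}\|z_I\|_2^p\le Ch^{-d}A^p\,2^{-i(p-d)},\qquad i\ge0 .
\]
Discard the zero vectors, and set $c_I=\lambda2^{-i/2}/\|z_I\|_2$ for $I\in\mathcal D_i$. As $p/2-d=1$,
\[
\sum_Ie^{-c_I^2/16}\le C\sum_Ic_I^{-p}\le C\lambda^{-p}h^{-d}A^p\sum_{i\ge0}2^{-i}\le \frac N{16}
\]
if $\lambda$ is a large enough constant times $A(Nh^d)^{-1/p}$. Since $g$ is continuous, $g(x)$ is the sum of the $z_I$ along a nested sequence of cubes containing $x$. For any starting point $y^0$, the point $y$ given by (A) therefore satisfies
\[
\|(y-y^0)\cdot g\|_\infty\le4\lambda\le C\sqrt L\,h^{-d\beta}\delta^{\gamma}.
\]
Here we used $Nh^d\ge\delta$ and $(d-1)/p=\gamma$.

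Start from $y^0=0$ and repeat on the coordinates that are not yet $\pm1$, with the same $L$. Each round at least halves $\delta$, and $\gamma>0$. We end with signs $\epsilon_i$ such that
\begin{equation}\label{eq:signs}
\Big\|\sum_i\epsilon_ig_i\Big\|_\infty\le C\sqrt L\,h^{-d\beta}(Nh^d/L)^\gamma .
\end{equation}

\emph{Step 3: halving.} Consider $K$ cubes for which $w_Q\le w$. For each one, take a list of elements of $\Omega_Q$ whose average has an arbitrarily small image under $T$. We may take all the lengths equal to the same power of two.

When the lists have length $2L$, split each into $L$ pairs. Apply \eqref{eq:signs} to the $KL$ differences within pairs, and keep the member of each pair that receives a plus sign. The image of the sum of the $K$ averages changes by at most $CwL^{-1/2}h^{-d\beta}(Kh^d)^\gamma$. Repeating until $L=1$ selects one molecule per cube, and the image of their sum has norm at most $Cwh^{-d\beta}(Kh^d)^\gamma$.

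Apply this, for each $i\ge0$, to the cubes with $2^{-i-1}B<w_Q\le2^{-i}B$. There are at most $2^{i+1}\sum_Qw_Q/B$ of them. Since $\gamma<1$, summing over $i$ proves the lemma.
\end{proof}

For $1\le K\le m$, define $\calE(m,K)$ to be $m^\beta$ if $\beta>0$, $\log(2m/K)$ if $\beta=0$, and $K^\beta$ if $\beta<0$.

\begin{lemma}\label{lmm:round}
Let $\mu$ be a positive measure on $U$ with $\|\mu\|\le m$, and let $K=2^{j_0d}\le m$. There are a positive integer measure $\nu$ and a positive measure $\rho$ such that $\|\nu\|+\|\rho\|=\|\mu\|$ and
\[
\|T(\mu-\nu-\rho)\|_\infty\le C\,\calE(m,K).
\]
Moreover, $\rho$ has at most $R$ atoms in each cube of level $j_0$, all of mass less than one.
\end{lemma}

\begin{proof}
Initially let $\nu$ and $\rho$ consist of the integer and fractional parts of the masses of $\mu$. At a fine enough level, each cube contains at most one atom.

Suppose that each cube of level $j+1$ contains at most $R$ atoms of $\rho$, and let $Q$ have level $j$. Consider the measures that are carried by the atoms of $\rho|_Q$, have all masses in $[0,1]$, and have the same moments as $\rho|_Q$. They form a polytope containing $\rho|_Q$. There are $R$ equality constraints, so each vertex has at most $R$ masses in $(0,1)$.

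Let $\Omega_Q$ consist of the differences between the vertices and $\rho|_Q$. Lemma~\ref{lmm:select} applies with $w_Q=2\rho(Q)\le2^{d+1}R$. Replace each $\rho|_Q$ by the selected vertex, and transfer the unit masses to $\nu$. This preserves the total mass and changes $T(\nu+\rho)$ by at most
\[
C\,2^{jd\beta}\min(1,m2^{-jd})^\gamma .
\]
Continue until $j=j_0$. Since $\beta<\gamma$, the sum of these bounds over $j\ge j_0$ is at most $C\calE(m,K)$.
\end{proof}

The next lemma is a uniform version, for the cube, of the existence theorem for equal-weight quadrature of Seymour and Zaslavsky \cite{SZ}.

\begin{lemma}\label{lmm:design}
For every $B$ there is an integer $q=q(B,d,k)\ge1$ with the following property. Let $\kappa$ be a positive measure on a dyadic cube $Q$ that gives mass one to each subcube $q$ levels below $Q$. Let $\rho$ be a signed measure on $\overline Q$ with $\|\rho\|\le B$ and $\rho(\overline Q)\in\mathbb Z$. Then some positive integer measure on $\overline Q$ has the same moments as $\kappa+\rho$.
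\end{lemma}

\begin{proof}
By scaling, take $Q=U$. Let $\Phi:U\to\mathbb R^{R-1}$ list the nonconstant monomials in $\calP$, and let $z_0=\int_U\Phi\,du$. Put $N=2^{qd}+\rho(U)$ and $z=N^{-1}\int\Phi\,d(\kappa+\rho)$. As $q\to\infty$, we have $N\to\infty$ and $z\to z_0$, uniformly in $\kappa$ and $\rho$. We must write $Nz$ as a sum of $N$ values of $\Phi$.

The mean of a nonconstant polynomial is less than its maximum, so $z_0$ is interior to the convex hull of $\Phi(U)$. The partial derivatives of $\Phi$ at interior points span $\mathbb R^{R-1}$. By the inverse function theorem, the set of averages of $R-1$ values of $\Phi$ therefore contains a ball, with center $z_1$ say. Fix $\lambda_0\in(0,1/2)$ so small that $z'=(z-\lambda z_1)/(1-\lambda)$ lies in the convex hull of $\Phi(U)$ whenever $0\le\lambda\le\lambda_0$ and $q$ is large.

Choose a multiple $N_1$ of $R-1$ with $\lambda=N_1/N\in[\lambda_0/2,\lambda_0]$. Write $z'$ as a convex combination of $R$ values of $\Phi$ and round the weights. This gives $N-N_1$ values of $\Phi$ whose sum is $(N-N_1)z'+O(1)$. The remaining $N_1$ values must then have a prescribed average of the form $z_1+O(1/N_1)$. For large $q$ this vector lies in the ball, so it is an average of $R-1$ values of $\Phi$. Repeat each of them $N_1/(R-1)$ times.
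\end{proof}

Matching moments is not enough for the second stage, because the errors of different cells might add up coherently. We also need the matching measures to be correct on average. Whitney's inequality provides this, since finite differences have integer coefficients.

\begin{lemma}\label{lmm:cancel}
Let $K=2^{j_0d}$, and let $\rho$ be a positive measure with $\rho(Q)\le R$ for every cube $Q$ of level $j_0$. There is a signed integer measure $\sigma$ on $U$ with
\[
\|\sigma\|\le C_1K,\qquad\|T(\rho-\sigma)\|_\infty\le CK^\beta ,
\]
where $C_1\ge1$ depends only on $d$ and $k$.
\end{lemma}

\begin{proof}
We first make the total mass in each cube an integer. Let $Q_1,\dots,Q_n$ be a column of cubes of level $j_0$, in order of increasing $t$. Let $y_i$ be the center of the upper face of $Q_i$, and let $c_i$ be the fractional part of $\rho(Q_1\cup\dots\cup Q_i)$. Set
\[
\rho_{Q_i}=\rho|_{Q_i}+c_{i-1}\delta_{y_{i-1}}-c_i\delta_{y_i},
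\]
omitting the middle term when $i=1$. Each $\rho_Q$ is carried by $\overline Q$, has integer total mass, and has norm at most $R+2$. The point $y_n$ has $t=1$, so $\phi_{y_n}=0$ on $D$. Doing this in every column gives $\sum_QT\rho_Q=T\rho$.

Apply Lemma~\ref{lmm:design} to $\kappa+\rho_Q$ and to $\kappa$, for any admissible $\kappa$, and subtract. We get an integer measure $\sigma_Q^0$ on $\overline Q$ that has the same moments as $\rho_Q$ and satisfies $\|\sigma_Q^0-\rho_Q\|\le C$. Let $\Omega_Q$ consist of the molecules
\[
\sigma_Q^0-\rho_Q\pm H\sum_{i=0}^{s+1}(-1)^i\binom{s+1}{i}\delta_{u+iz},\qquad u,\ u+(s+1)z\in\overline Q,
\]
where $H$ is a large integer that depends only on $d$ and $k$. For every continuous $G$ on $\overline Q$, (C) gives
\[
\Big|\int G\,d(\sigma_Q^0-\rho_Q)\Big|\le C\inf_{P\in\calP}\|G-P\|_{L^\infty(Q)}\le H\max_{u,z}|\Delta_z^{s+1}G(u)| .
\]
Hence $\int G\,d\omega\ge0$ for some $\omega\in\Omega_Q$.

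Take $G(u)=\Psi(\phi_u)$, where $\Psi$ is any continuous linear functional on $C(D)$. The Hahn--Banach theorem then shows that $0$ lies in the closed convex hull of $T(\Omega_Q)$. Choose $\omega_Q$ by Lemma~\ref{lmm:select}, and let $\sigma=\sum_Q(\rho_Q+\omega_Q)$. Each summand is an integer measure of bounded norm, and $\|T(\rho-\sigma)\|_\infty\le C2^{j_0d\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $M=m/(1+\tau)$ and $n=m-M$, so that $M\asymp m$ and $\tau m/2\le n\le\tau m$. The map $\theta\mapsto\phi_\theta$ is continuous into $C(D)$, so we may assume that $f=T\mu$ with $\mu$ finitely supported. Write $M\mu=\sum_{l=1}^{2J}\pm\mu_l$, where each $\mu_l$ is a positive measure on one chart and $\sum_l\|\mu_l\|\le M$.

If $n\ge2JC_1$, let $K=2^{j_0d}$ be maximal subject to $2JC_1K\le n$. Apply Lemma~\ref{lmm:round} to each $\mu_l$, and then Lemma~\ref{lmm:cancel} to its remainder $\rho$. If $n<2JC_1$, apply Lemma~\ref{lmm:round} with $K=1$ and discard the remainders, at a cost of at most $2JR$.

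In both cases $K\asymp1+\tau m$, and we obtain an integer measure $\sigma$ on $\Theta$ with
\[
\|\sigma\|\le M+n=m,\qquad\|Mf-T\sigma\|_\infty\le C\,\calE(m,K).
\]
Add units with $t=1$, which vanish on $D$, until there are exactly $m$. Then $f_m=T\sigma/M$ is the required network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
The integral representations in the proofs of \cite[Theorems 2 and 3]{KB} state that $f-P_kf\in(2v_{f,k+1}/k!)\,\calF_k$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower bounds}

We now show that no choice of real coefficients $b_i\in[-1,1]$ improves on the order $r(m,\tau)$.

\begin{theorem}\label{thm:lower}
Let $d,k,m\ge1$ and $0\le\tau\le1$. There is $f\in\calF_k$ such that every network \eqref{eq:model} with $v=1+\tau$ and $b_i\in[-1,1]$ satisfies
\[
\|f-f_m\|_p\ge c\,r(m,\tau),\qquad 2\le p\le\infty .
\]
\end{theorem}

\begin{remark}
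The saturation for $d<2k+1$ is caused by the cap $v/m$ on individual weights. If only the $\ell^1$ norm of the outer weights is required to be at most one, then Lemma~\ref{lmm:round} with $K\asymp m$ gives error $Cm^{\beta-1}$ with $O(m)$ units in every dimension, as in \cite{Sie}. Note also that the proof of the rate $m^{-1/2-1/d}$ in \cite{KB} uses up to $2m$ terms of weight at most $1/m$, which corresponds to $\tau=1$. For $d=1$, Theorem~\ref{thm:lower} shows that this rate fails without slack.
\end{remark}

Let $D_0=[1/4,3/4]^d$. We first construct a function that is hard to approximate on $D_0$ with few units. The use of nearly orthogonal oscillating ridge functions follows \cite{SX}.

\begin{lemma}\label{lmm:hard}
Let $\Lambda\ge1$ and $N\ge1/2$. There is a convex combination $g$ of the functions $\phi_\theta$ such that
\[
\Big\|\Big(Ng-\sum_{j=1}^Lb_j\phi_{\theta_j'}\Big)\indc_{D_0}\Big\|_2\ge c_\Lambda N^\beta
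\]
whenever $L\le\Lambda N$, $|b_j|\le1$ and $\theta_j'\in\Theta$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi\ge0$ that is supported in $D_0$ and equals one on $[3/8,5/8]^d$. Fix a function $w$ with $w(0)=1$ that is the $(d+1)$-st derivative of a member of $C_c^\infty(-1,1)$. Let $\Theta_0=\{(a,t)\in\Theta:a\ge0,\ |t-1/2|\le1/16\}$. For $\theta\in\Theta_0$ and $0<h\le1$, define
\[
\psi_\theta(x)=(-e\cdot\nabla)^{k+1}\Big[\chi(x)\,w\Big(\frac{a\cdot x-t}h\Big)\Big].
\]
For $\theta'=(a',t')$ with $\|a'\|_1=1$ and $t'\in\mathbb R$, put
\[
\varrho(\theta,\theta')=\min_\pm\|\theta\pm\theta'\|_2,\qquad W(\theta,\theta')=(1+\varrho(\theta,\theta')/h)^{-d-1}.
\]

Let $\widetilde\chi$ be smooth and supported in $D_0$, and let $\widetilde w$ be $w$ or one of its first $k+1$ derivatives. We claim that
\begin{equation}\label{eq:slice}
\Big|\int_{a'\cdot x=t'}\widetilde\chi(x)\,\widetilde w\Big(\frac{a\cdot x-t}h\Big)\,dS(x)\Big|\le C\|\widetilde\chi\|_{C^{d+1}}W(\theta,\theta').
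\end{equation}
Let $\alpha$ be the length of the component of $a$ orthogonal to $a'$. Integrating by parts $d+1$ times along that component when $\alpha>h$, we bound the integral by $C\|\widetilde\chi\|_{C^{d+1}}(1+\alpha/h)^{-d-1}$. Since $\|a\|_1=\|a'\|_1$, we have $\|a\pm a'\|_2\le C\alpha$ for one choice of sign. If the integral is nonzero, some $x\in D_0$ has $a'\cdot x=t'$ and $|a\cdot x-t|\le h$, so $|t\pm t'|\le h+C\alpha$. Thus $\varrho(\theta,\theta')\le C(h+\alpha)$, which proves \eqref{eq:slice}.

Integration by parts gives
\[
\int\psi_\theta\phi_{\theta'}\,dx=\frac{k!\,(a'\cdot e)^{k+1}}{\|a'\|_2}\int_{a'\cdot x=t'}\chi(x)\,w\Big(\frac{a\cdot x-t}h\Big)\,dS(x).
\]
For $\theta\in\Theta_0$ we have $a\cdot e=1$, and the hyperplane $a\cdot x=t$ passes through $te$. Hence
\begin{equation}\label{eq:pair}
\int\psi_\theta\phi_\theta\,dx\ge c,\qquad\Big|\int\psi_\theta\phi_{\theta'}\,dx\Big|\le CW(\theta,\theta').
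\end{equation}
For $\theta,\theta'\in\Theta_0$, expand $\psi_\theta$ and $\psi_{\theta'}$ by the Leibniz rule, and apply \eqref{eq:slice} on each hyperplane $a'\cdot x=t''$ with $|t''-t'|\le h$. This gives
\begin{equation}\label{eq:gram}
\Big|\int\psi_\theta\psi_{\theta'}\,dx\Big|\le Ch^{-2k-1}W(\theta,\theta').
\end{equation}

Let $K=\lceil4\Lambda N\rceil$. Choose $\theta_1,\dots,\theta_K$ in the $d$-dimensional polytope $\Theta_0$ at mutual distances at least $2\eta$, where $\eta=cK^{-1/d}\le1/2$. Put $g=K^{-1}\sum_i\phi_{\theta_i}$ and $h=\eta/\Gamma$, where $\Gamma\ge1$ will depend only on $\Lambda$, $d$ and $k$. By separation, every $\theta'$ satisfies
\begin{equation}\label{eq:tail}
\sum_{i:\ \varrho(\theta_i,\theta')\ge\eta}W(\theta_i,\theta')\le C\Gamma^{-d-1}.
\end{equation}

Let $I$ be the set of $i$ such that $\varrho(\theta_i,\theta_j')\ge\eta$ for all $j\le L$. Each $j$ excludes at most two indices, so $|I|\ge K/2$. Put $\psi=\sum_{i\in I}\psi_{\theta_i}$. Since $\varrho(\theta_i,\theta_l)\ge\eta$ for $i\ne l$, it follows from \eqref{eq:pair} and \eqref{eq:tail} that
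\[
\int\psi\Big(Ng-\sum_jb_j\phi_{\theta_j'}\Big)dx\ge\frac{N|I|}K\big(c-C\Gamma^{-d-1}\big)-C\Lambda N\Gamma^{-d-1}\ge\frac{cN}4
\]
once $\Gamma$ is large enough. The function $\psi$ is supported in $D_0$, and $\|\psi\|_2^2\le CKh^{-2k-1}$ by \eqref{eq:gram} and \eqref{eq:tail}. By the Cauchy--Schwarz inequality, the error is at least $cNK^{-1/2}h^{k+1/2}\ge c_\Lambda N^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to treat $p=2$. Put $M=m/(1+\tau)$ and $n=m-M$, so that $Mf_m=\sum_ib_i\phi_{\theta_i}$. Lemma~\ref{lmm:hard} with $N=M$ and $\Lambda=2$ gives a target with error at least $cM^{\beta-1}$. This proves the theorem if $\beta\ge0$ or if $1+n>M$.

Now let $\beta<0$ and $N=1+n\le M$. We place most of the variation on one ridge function, which will use up all but $O(N)$ of the units. Let $\phi_*(x)=(-x(1))_+^k$ and $\Psi(g)=\langle g,\phi_*\rangle/\|\phi_*\|_2^2$. For $X$ uniform on $D$, symmetry and convexity give
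\[
\|\phi_\theta\|_2^2\le\tfrac12\mathbb E|a\cdot X|^{2k}\le\tfrac12\mathbb E|X(1)|^{2k}=\|\phi_*\|_2^2 .
\]
So $0\le\Psi(\phi_\theta)\le1$, and $\Psi(\phi_\theta)=1$ only if $\phi_\theta=\phi_*$. Let $e_1$ be the first coordinate vector. By compactness, there is $c_0>0$ such that $\Psi(\phi_\theta)\le1-c_0$ whenever $\|a+e_1\|_1\ge1/4$. All other units, including $\phi_*$, vanish on $D_0$.

Take $g$ from Lemma~\ref{lmm:hard} with $\Lambda=(2+1/\|\phi_*\|_2)/c_0$, and define $f\in\calF_k$ by
\[
Mf=(M-N)\phi_*+Ng .
\]
We claim that $\|Mf-Mf_m\|_2\ge cN^\beta$. As $N^\beta\le1$, we may assume that this norm is at most one. Let $L$ be the number of units of $f_m$ with $\|a_i+e_1\|_1\ge1/4$. Then
\[
(M-N)-(m-c_0L)\le\Psi(Mf-Mf_m)\le1/\|\phi_*\|_2 ,
\]
so $L\le\Lambda N$. On $D_0$ we have $Mf=Ng$, and only these $L$ units contribute to $f_m$. The claim follows from Lemma~\ref{lmm:hard}. Since $N\asymp1+\tau m$ and $M\asymp m$, so does the theorem.
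\end{proof}

\section{$L^2$ approximation with equal outer weights in the critical dimension}\label{sec:critical}

When $d=2k+1$, all levels in the proof of Lemma~\ref{lmm:round} with $2^{jd}\le m$ contribute equally, which produces the logarithm in Theorem~\ref{thm:upper}. In this section we incur an error only in cubes that contain a nearly empty subcube of comparable size, or one with a single atom. Their total volume, summed over all levels, is bounded.

\begin{theorem}\label{thm:critical}
Let $d=2k+1$, $m\ge1$, $0\le\tau\le1$ and $f\in\calF_k$. There is a network \eqref{eq:model} with $v=1+\tau$ and $b_i\in\{-1,1\}$ such that $\|f-f_m\|_2\le C/m$.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:critical} together give
\[
\sup_{f\in\calF_k}\ \inf_{f_m}\|f-f_m\|_p\asymp r(m,\tau),
\]
whether the infimum is taken over $b_i\in[-1,1]$ or over $b_i\in\{-1,1\}$. This holds for $p=2$ in all dimensions, and for all $p\in[2,\infty]$ when $d\ne2k+1$. When $d=2k+1$ and $p>2$, it holds for each fixed $\tau>0$, with an upper constant of order $\log(2/\tau)$.
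\end{remark}

\begin{proof}
We split the representing measure as in the proof of Theorem~\ref{thm:upper}. It then suffices to show that, for every finitely supported positive measure $\mu$ on a chart $U$, there is a positive integer measure $\nu$ with $\|\nu\|\le\|\mu\|$ and $\|T(\mu-\nu)\|_2\le C$. Put $B_0=\max(R,2^d)$, and take $q$ from Lemma~\ref{lmm:design} with $B=2^d(B_0+1)$.

\emph{Step 1: a tree of cubes.} Starting from $\mu_U=\mu$, we assign positive measures $\mu_Q$ to dyadic cubes. Call $Q$ \emph{terminal} if $\|\mu_Q\|<1$ or $\mu_Q$ has a single atom. Call it \emph{rich} if every subcube $q$ levels below it has $\mu_Q$-mass at least one. Call it \emph{poor} if it is neither. Terminal cubes are not subdivided. The others are treated as follows.
\begin{itemize}
\item If $Q$ is poor, mark it and give its children the restrictions of $\mu_Q$.
\item If $Q$ is rich and the restrictions of $\mu_Q$ make all its children rich, give them these restrictions and leave $Q$ unmarked.
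\item If $Q$ is any other rich cube, mark it. Reserve a positive measure $\kappa_Q\le\mu_Q$ with mass one in each subcube $q$ levels below $Q$, and give the children the restrictions of $\mu_Q-\kappa_Q$. At least one child is then not rich.
\end{itemize}
The tree is finite, and the terminal cubes partition $U$. A poor cube contains a terminal cube at most $q$ levels below it, as one sees by descending toward a subcube of mass less than one. So every marked cube $P$ contains a terminal cube $P'$ at most $q+1$ levels below it.

\emph{Step 2: a decomposition.} We show by induction from the leaves that
\begin{equation}\label{eq:decomp}
\mu_Q=\nu_Q+\rho_Q+\sum_{P\subseteq Q,\ P\text{ marked}}\omega_P .
\end{equation}
Here $\nu_Q$ is a positive integer measure, $\rho_Q$ is a positive measure on $\overline Q$ of mass at most $B_0$, and $\omega_P$ is a $P$-molecule of norm at most $C$. For rich $Q$ we show more. Given any numbers $c_y\in[0,1)$, indexed by the corners $y$ of $Q$, with $\sum_yc_y\equiv\|\mu_Q\|\pmod1$, one can take $\rho_Q=\sum_yc_y\delta_y$. Note that \eqref{eq:decomp} always implies $\|\rho_Q\|\equiv\|\mu_Q\|\pmod 1$.

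If $Q$ is terminal, separate the integer and fractional parts of the masses.

If $Q$ is poor, the remainders of its children have total mass at most $2^dB_0$. By Carath\'eodory's theorem, their sum has the same moments as a positive measure on $\overline Q$ with at most $R$ atoms. Let $\omega_Q$ be the difference. Add the integer parts of the new masses to the integer measures of the children, and let $\rho_Q$ consist of the fractional parts.

If $Q$ is rich and marked, let $\rho$ be the sum of the remainders of its children minus $\sum_yc_y\delta_y$. This measure has integer total mass and norm at most $B$. By Lemma~\ref{lmm:design}, $\kappa_Q+\rho$ is the sum of a positive integer measure and a $Q$-molecule $\omega_Q$ of norm at most $2(2^{qd}+B)$.

If $Q$ is rich and unmarked, let $o$ be its center and let $Q_y$ be the child at the corner $y$. Choose $c_y'\in[0,1)$ with $c_y+c_y'\equiv\|\mu_{Q_y}\|\pmod1$. The child $Q_y$ is rich and has $y$ and $o$ among its corners, so we may prescribe $\rho_{Q_y}=c_y\delta_y+c_y'\delta_o$. The total mass $\sum_yc_y'$ placed at $o$ is an integer, and we include it in $\nu_Q$. No new molecule is needed. This completes the induction.

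\emph{Step 3: summing the molecules.} Take $Q=U$ and $\nu=\nu_U$ in \eqref{eq:decomp}. Then $\|\nu\|\le\|\mu\|$ and $\|T\rho_U\|_\infty\le B_0$, so it remains to bound $\sum_PT\omega_P$ in $L^2(D)$.

Let $\psi$ be smooth and supported in the interior of $D$, and put $G_\psi(u)=\int\phi_u\psi\,dx$. This is a smooth function of $u$. On a cube $P$, its uniform distance from the polynomials of degree less than $d$ is at most $C\int_P|\nabla^dG_\psi|$, by the Bramble--Hilbert lemma and the embedding $W^{d,1}\subset L^\infty$ \cite[Chapter 4]{BS}. The constant is independent of the size of $P$, by scaling.

Let $\mathcal M$ be the dyadic maximal function of $|\nabla^dG_\psi|$ on $U$. We have $|P|\le C|P'|$, and each terminal cube serves as $P'$ for at most $q+1$ marked cubes. Hence
\begin{equation}\label{eq:sparse}
\Big|\sum_P\int G_\psi\,d\omega_P\Big|\le C\sum_P\int_P|\nabla^dG_\psi|\le C\sum_P\int_{P'}\mathcal M\le C\|\nabla^dG_\psi\|_{L^2(U)},
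\end{equation}
where the last step uses the $L^2$ maximal inequality.

For $i<d$ we have $\partial_iG_\psi=-\partial_tG_{(\partial_ia\cdot x)\psi}$. So every derivative of $G_\psi$ of order $d$ has the form $\pm\partial_t^dG_\zeta$, where $\zeta$ is smooth and $|\zeta|\le C|\psi|$. Up to a factor $\pm k!$, the function $t\mapsto\partial_t^{k+1}G_\zeta(u',t)$ is the density of the image of $\zeta\,dx$ under $x\mapsto a(u')\cdot x$. The Fourier transform of this density is a constant multiple of $\lambda\mapsto\widehat\zeta(\lambda a(u'))$. Since $2(d-k-1)=d-1$, Plancherel's theorem gives
\[
\|\partial_t^dG_\zeta\|_{L^2(U)}^2\le C\int_{[0,1]^{d-1}}\int_{\mathbb R}|\lambda|^{d-1}\,|\widehat\zeta(\lambda a(u'))|^2\,d\lambda\,du'\le C\|\zeta\|_2^2 .
\]
For the second inequality, note that by \eqref{eq:basis} the map $(\lambda,u')\mapsto\lambda a(u')$ is injective for $\lambda\ne0$ and has Jacobian $c|\lambda|^{d-1}$.

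The right side of \eqref{eq:sparse} is therefore at most $C\|\psi\|_2$. By duality, $\|\sum_PT\omega_P\|_2\le C$.
\end{proof}

\end{document}
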